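# On the Expressive Power of Resistance and Harmonic Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Resistance distance is a standard positional encoding for Graph Transformers, and the associated color refinement, RD-WL, detects properties that message passing misses. It has remained open whether RD-WL is at least as expressive as shortest-path refinement, and even whether it determines vertex degrees. We answer both questions negatively. We treat resistance as one Laurent coefficient of the generating function of the eigenspace projections, and construct simple graphs on which any prescribed number of these coefficients match. As a result, for every $K$, an arbitrary graph can be placed inside one color class without affecting refinement by the first $K$ harmonic distances. For resistance alone, we give two connected graphs on 542 vertices that are RD-WL equivalent and have different numbers of edges. In contrast, edges between different color classes are always counted correctly. Finally, supplying the adjacency relation does not make shortest-path distance redundant, and supplying shortest-path distance does not suffice to count triangles.

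## 1. Introduction

Graph Transformers receive the structure of their input through positional encodings, among which distances are a common choice. Zhang et al. (2023) introduced a color refinement, GD-WL, that bounds the expressive power of such models. They showed that its resistance version (RD-WL) identifies cut vertices, whereas its shortest-path version (SPD-WL) does not. They conjectured that RD-WL is strictly more expressive than SPD-WL.

Upper bounds for these tests are now well understood. Zhang, Zhao and Maron (2024) observed that spectral distances can be read off from eigenspace projections, and bounded all the usual ones by a single refinement, EPWL. Much less is known about lower bounds. Black et al. (2024a) list the comparison of RD-WL with SPD-WL as open. Flora et al. (2026) showed that RD-WL can miss differences visible to 1-WL when edges carry *weights*. For ordinary graphs, Khan and Haidar (2026) record as open whether the stable RD-WL coloring determines the degree of a vertex.

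The difficulty is that the resistance matrix determines the graph, and changing one edge typically changes all of its entries. A counterexample needs exact coincidences in every row, with no edge weights available to tune.

**Current work.** We construct counterexamples using the Laplacian resolvent, whose residues are the projections studied by Zhang, Zhao and Maron. The projections at a pair of vertices form a rational function of one variable $z$. Adjacency is a coefficient of its expansion at infinity. Resistance, biharmonic distance and their higher analogues come from its expansion at zero. We design a local twist that preserves the second expansion to any given order, up to a rearrangement within each row, and that inserts an edge.

Our first result is that no finite set of harmonic distances is as expressive as 1-WL (Theorem 4.1). This disproves the conjecture and answers the degree question. We then show that the failure to count neighbors is confined to edges inside a color class (Proposition 4.3). Finally, we prove that gaps remain when adjacency or shortest-path distance is added (Theorem 5.1).

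## 2. Related Work

### 2.1. Distance-based and spectral GNNs

**Harmonic distances.** Resistance distance (Klein & Randić, 1993) and biharmonic distance (Lipman et al., 2010) are the first two members of the family of $k$-harmonic distances studied by Black et al. (2024b). Graphormer-GD (Zhang et al., 2023) uses resistance together with shortest-path distance.

**Eigenspace projections.** Zhang, Zhao and Maron (2024) place EPWL above the distance-based tests and strictly below 3-WL. Gai et al. (2025) characterize spectral invariant GNNs by homomorphism counts. These results do not decide whether one distance can simulate another.

### 2.2. Expressive power of resistance distance

The closest result to ours is Theorem 4.3 of Flora et al. (2026). It gives two weighted graphs that are indistinguishable by resistance refinement and distinguishable by refinement on their weighted adjacency matrices. They also separate resistance refinement from EPWL. Our graphs are unweighted, and our theorem covers any finite number of harmonic distances at once.

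Khan and Haidar (2026) construct non-regular graphs in which all rows of the resistance matrix have the same *sum*. RD-WL sees each row as a colored multiset, so it requires much finer agreement.

### 2.3. Tools

Twisting a graph to defeat refinement goes back to Cai, Fürer and Immerman (1992). We use the standard decomposition of a double cover into even and odd parts (see Bilu & Linial, 2006) and Schur complements of Laplacians (see Dörfler & Bullo, 2013). Proposition 4.3 rests on the known link between Laplacian-invariant subspaces and almost equitable partitions (Cardoso et al., 2007).

## 3. Preliminaries

Graphs are finite, simple, unweighted and have no vertex features. Graphs given to a refinement are connected. We write $\{\!\{\ \}\!\}$ for multisets, $e_u$ for standard basis vectors and $\mathbf 1$ for the all-ones vector. The atomic type $\mathsf{atp}(u,v)$ records whether $u$ and $v$ are equal, adjacent, or neither. Signs $\pm$ are identified with $\pm1$.

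**Distance refinement.** Let $d$ be an isomorphism-invariant function on vertex pairs, possibly vector-valued. GD-WL with $d$ starts from a constant coloring and iterates
$$\chi^{(l+1)}(u)=\mathsf{hash}\big(\chi^{(l)}(u),\{\!\{(\chi^{(l)}(v),d(u,v)):v\in V\}\!\}\big),$$
where $\mathsf{hash}$ is injective. It distinguishes two graphs if their multisets of colors differ in some round. Taking $d=\mathsf{atp}$ gives 1-WL, and taking shortest-path distance (SPD) gives SPD-WL.

**Harmonic distances.** Let $L$ be the Laplacian and $L^\dagger$ its pseudoinverse. The squared $k$-harmonic distance is
$$\rho_k(u,v)=(e_u-e_v)^\top (L^\dagger)^k(e_u-e_v).$$
Thus $\rho_1$ is resistance distance. We write $\mathrm{HD}_K$-WL for GD-WL with $(\rho_1,\dots,\rho_K)$, so that $\mathrm{HD}_1$-WL is RD-WL.

**Projections and their generating function.** Let $L=\sum_i\lambda_iP_i$ be the decomposition into eigenspace projections. EPWL with $L$ labels the pair $(u,v)$ by $\{\!\{(\lambda_i,P_i(u,v))\}\!\}_i$. We collect these labels in the resolvent, which near $z=0$ satisfies
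$$R(z)=(L+zI)^{-1}=\sum_i\frac{P_i}{\lambda_i+z}=\frac{\mathbf 1\mathbf 1^\top}{|V|\,z}+\sum_{k\ge1}(-z)^{k-1}(L^\dagger)^k. \tag{1}$$
Hence $\mathrm{HD}_K$-WL depends on the projections only through $R(z)$ up to an error $O(z^K)$.

## 4. Harmonic Distances and 1-WL

### 4.1. Hiding a graph in a color class

**Theorem 4.1.** *For every $K\ge1$ there are constants $C_K$ and $D_K$ with the following property. For every $n\ge2$ and every graph $\Gamma$ on $[n]$, not necessarily connected, there is a connected graph $G(\Gamma)$ on $n+C_K\binom n2$ vertices such that:*

1. *$G(\Gamma)$ induces $\Gamma$ on $[n]$. Each $x\in[n]$ has degree $(n-1)D_K+\deg_\Gamma(x)$, and all other degrees are independent of $\Gamma$.*
2. *$\mathrm{HD}_K$-WL gives all vertices of $[n]$ the same stable color.*
3. *$\mathrm{HD}_K$-WL does not distinguish $G(\Gamma)$ from $G(\Gamma')$ for any graphs $\Gamma,\Gamma'$ on $[n]$.*

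*One can take $C_1=540$ and $D_1=242$.*

The proof is in Appendix A.3, and we describe its idea here. To each pair in $[n]$ we attach a gadget with two active regions. A voltage across the pair polarizes both regions. The gadget has two versions, in which the regions are polarized in the same or in opposite directions. Their effective conductances differ by exactly one, and an edge between the pair makes up the difference.

The main task is to keep the relative polarization invisible. The direct coupling between the two regions is cancelled by longer paths of opposite sign. The vertices on those paths could still observe both regions, so we join them to the pair in a way that cancels their own polarization.

**Implications.** Both 1-WL and SPD-WL compute degrees in one round. Conversely, RD-WL distinguishes some graphs that SPD-WL, and hence 1-WL, does not (Zhang et al., 2023). Theorem 4.1 therefore gives the following.

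**Corollary 4.2.** *For every $K\ge 1$, $\mathrm{HD}_K$-WL is incomparable with both 1-WL and SPD-WL. It does not determine the number of edges, the adjacency spectrum or the Laplacian spectrum. One stable color class can contain vertices of arbitrarily many different degrees.*

In particular, a Graph Transformer whose only structural input is resistance distance cannot compute degrees on all graphs, whatever its depth and width.

Commute-time distance equals $2|E|\rho_1$, so it also fails to simulate 1-WL. To see this, choose $\Gamma$ and $\Gamma'$ with equally many edges and different degree sequences.

### 4.2. What is always recovered

The edges hidden by Theorem 4.1 join vertices of the same color. This is necessary.

**Proposition 4.3.** *Suppose that $\mathrm{HD}_K$-WL does not distinguish $G$ and $H$, where possibly $G=H$. Let $c\ne c'$ be stable colors. Then all vertices of color $c$, in both graphs, have the same number of neighbors of color $c'$. In particular, if neither graph has an edge inside a color class, then 1-WL does not distinguish them.*

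The proof is in Appendix A.4.

## 5. Adding Adjacency and Shortest Paths

Practical architectures often combine distances with message passing, which repairs the failure in Theorem 4.1. One might hope that SPD becomes redundant once adjacency is available. The next theorem rules this out, and also limits the combination of all these encodings.

**Theorem 5.1.** *For every $K\ge1$:*

*(a) There are two connected graphs that SPD-WL distinguishes and GD-WL with $(\mathsf{atp},\rho_1,\dots,\rho_K)$ does not.*

*(b) There are two connected graphs with different numbers of triangles that GD-WL with $(\mathrm{SPD},\rho_1,\dots,\rho_K)$ does not distinguish.*

The proof is in Appendix A.5. Part (b) with $K=1$ shows that the test bounding Graphormer-GD cannot count triangles, although the adjacency spectrum alone can.

## 6. An Explicit Pair

We describe the graphs $Y_+$ and $Y_-$ obtained from Theorem 4.1 for $K=1$ and $n=2$. Here and in the appendix, let
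$$h=(h_{\alpha\beta})=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
The indices $\alpha,\beta,\gamma$ range over $\{1,2\}$, and $\sigma$ ranges over $\pm$. The 542 vertices are:

- two terminals $t^\sigma$ and eight ports $x_\alpha^\sigma,y_\alpha^\sigma$;
- 54 feeder vertices for each port, each adjacent to that port;
- sixteen independent sets $A_{\alpha\beta}^\sigma,B_{\alpha\beta}^\sigma$, each of size 6;
- four padding vertices $o_1,\dots,o_4$.

The graph $Y_\varepsilon$ has the following further complete joins.

| Vertices | Joined to |
|---|---|
| $x_\alpha^\sigma$ | $y_\beta^{\sigma h_{\alpha\beta}}$ for both $\beta$ |
| $A_{\alpha\beta}^\sigma$ | $x_\gamma^{\sigma h_{\gamma\alpha}}$ for both $\gamma$, and $B_{\alpha\beta}^{-\sigma h_{\alpha\beta}}$ |
| $B_{\alpha\beta}^\sigma$ | $y_\gamma^{\sigma h_{\gamma\beta}}$ for both $\gamma$ |
| $t^\sigma$ | the feeders of $x_1^\sigma,x_2^\sigma$, and $y_1^{-\sigma},A_{11}^{-\sigma},A_{12}^{-\sigma}$ |
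| $t^{\varepsilon\sigma}$ | the feeders of $y_1^\sigma,y_2^\sigma$, and $x_1^{-\sigma},B_{11}^{-\sigma},B_{21}^{-\sigma}$ |
| $o_1,o_2,o_3$ | all $A_{\alpha\beta}^\sigma$ |
| $o_4$ | all $A_{2\beta}^\sigma,B_{\alpha2}^\sigma,x_2^\sigma,y_2^\sigma$ |

In addition, $Y_-$ contains the edge $t^+t^-$. It therefore has one edge more than $Y_+$, yet RD-WL does not distinguish the two graphs.

One of the required coincidences is quick to check. Assign potential $\sigma$ to $t^\sigma$, $\sigma/2$ to $x_\alpha^\sigma$, and $\varepsilon\sigma/2$ to $y_\alpha^\sigma$. Give each feeder the mean potential of its two neighbors, and give all other vertices potential zero. This function is harmonic away from the terminals. The current leaving $t^+$ is
$$216\cdot\tfrac14+24+2\left(1+\tfrac\varepsilon2\right)+(1-\varepsilon)=81.$$
Hence $\rho_1(t^+,t^-)=2/81$ in both graphs.

## 7. Conclusion

The full eigenspace projection invariant determines adjacency. Refinement by any fixed number of its harmonic coefficients does not even determine degrees. In particular, resistance and shortest-path distance give incomparable tests on simple graphs.

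**Open questions.** We have not tried to minimize the number 542. It would be interesting to know how fast $K$ must grow with the number of vertices for $\mathrm{HD}_K$-WL to simulate 1-WL. We also do not know whether a non-regular graph can have just one RD-WL color.

## A. Proofs

Appendix A.1 builds graphs from signed matrices. Appendix A.2 shows that three conditions on the matrix make these graphs indistinguishable. The remaining subsections prove the results of the main text.

### A.1. Preliminary

Fix $K\ge1$. For rational functions of $z$, write $f\equiv g$ if $f-g=O(z^K)$ as $z\to0$. For vectors and matrices this is meant entrywise. A function is *regular* if it has no pole at zero. Congruences may be multiplied by regular functions.

**Definition A.1.** A *template* consists of:

- a finite set $\mathcal I$ of *types*, with positive rational *sizes* $m_i$ and *degrees* $d_i$;
- a symmetric matrix $S\in\{0,\pm1\}^{\mathcal I\times \mathcal I}$ with zero diagonal, whose signed graph is connected and has a cycle with sign product $-1$;
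- nonzero vectors $w^1,w^2\in\{0,\pm1\}^{\mathcal I}$ with disjoint supports.

We require
$$d_i>\sum_j|S_{ij}|\,m_j\qquad(i\in \mathcal I). \tag{2}$$
Put
$$M(z)=\operatorname{diag}\Big(\frac{d_i+z}{m_i}\Big)-S,\qquad \psi^a=M^{-1}w^a\quad(a=1,2).$$
By (2), $M(0)\operatorname{diag}(m)$ is strictly diagonally dominant, so $M^{-1}$ is regular.

**Definition A.2.** A template is *split with defect* $\eta\in\{0,1\}$ if there are disjoint sets $\mathcal I_1,\mathcal I_2\subseteq \mathcal I$ such that

- **(S1)** $\psi^a_i\equiv0$ whenever $i\notin \mathcal I_a$, for $a=1,2$;
- **(S2)** $(M^{-1})_{ij}\equiv0$ for $i\in \mathcal I_1$ and $j\in \mathcal I_2$;
- **(S3)** $\langle w^2,\psi^1\rangle\equiv-\eta/2$.

Multiplying all sizes and degrees by a positive integer $q$ replaces $M(z)$ by $M(z/q)$. This preserves all the conditions. We may therefore assume that sizes and degrees are integers when constructing graphs.

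**Gadgets.** Take a split template and a sign $\varepsilon$, and put $w=w^1+\varepsilon w^2$. The gadget $Y_\varepsilon$ has two terminals $t^\pm$, two independent *cells* $C_i^\pm$ of size $m_i$ for each type $i$, and a set of *padding* vertices. Its edges are as follows.

1. If $S_{ij}\ne0$, join $C_i^\sigma$ completely to $C_j^{\sigma S_{ij}}$.
2. If $w_i\neq0$, join $t^\sigma$ to all of $C_i^{\sigma w_i}$.
3. Join $t^+$ to $t^-$ exactly when $\varepsilon=-1$ and $\eta=1$.
4. Add padding, in the same way for both signs $\varepsilon$, so that every vertex of $C_i^\pm$ has degree $d_i$. Each padding vertex is joined to all or none of each $C_i^+\cup C_i^-$, and to both or neither of the terminals. It must have a neighbor outside the padding. Edges between padding vertices are allowed.

Such padding exists by (2), because $|w_i|\le1$ is independent of $\varepsilon$. The conditions on $S$ make the union of the cells connected, so $Y_\varepsilon$ is connected.

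Let $\iota$ be an involution that exchanges $t^+$ with $t^-$, exchanges each $C_i^+$ with $C_i^-$, and fixes the padding. It is an automorphism of both gadgets. The *interior* of a gadget consists of its non-terminal vertices. For $a=1,2$, let $V_a$ be the union of the cells with type in $\mathcal I_a$. Let $V_0$ be the rest of the interior.

**The graph $G(\Gamma)$.** For each pair $x<y$ in $[n]$, attach a gadget with $t^+=x$ and $t^-=y$. Use $Y_-$ if $xy\in E(\Gamma)$, and call this gadget *twisted*. Otherwise use $Y_+$. All graphs $G(\Gamma)$ have the same vertex set. We write $\emptyset$ for the edgeless graph on $[n]$.

Partition the vertices into *blocks*: the set $[n]$, the union of all cells of each type, and the set of copies of each padding vertex.

Every permutation of $[n]$ extends to an automorphism of $G(\emptyset)$, using $\iota$ on each gadget whose terminal order is reversed. Permutations inside a cell are also automorphisms. Hence the block-preserving automorphisms of $G(\emptyset)$ are transitive on each block.

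### A.2. Basic results

Let $L^\circ$ be the principal submatrix of the Laplacian of $Y_\varepsilon$ on the interior. It is positive definite, commutes with $\iota$, and is independent of $\varepsilon$. Put $R^\circ=(L^\circ+zI)^{-1}$, which is regular.

For a vector $f$ on $\mathcal I$, let $\widehat f$ be the interior vector that equals $\sigma f_i$ on $C_i^\sigma$ and vanishes on the padding.

**Lemma A.3.** *For $u\in C_i^\sigma$,*
$$(R^\circ\widehat f)(u)=\sigma\,(M^{-1}f)_i/m_i. \tag{3}$$
*If one of $u,v$ lies in $V_1$ and the other in $V_2$, then $R^\circ(u,v)\equiv R^\circ(u,\iota v)$.*

*Proof.* For any vector $\varphi$ on $\mathcal I$, the value of $(L^\circ+zI)\widehat\varphi$ on $C_i^\sigma$ is
$$\sigma\Big((d_i+z)\varphi_i-\sum_jS_{ij}m_j\varphi_j\Big)=\sigma\,\big(M\operatorname{diag}(m)\varphi\big)_i.$$
Its value on the padding is zero. This proves (3).

Now let $v\in C_j^{\sigma'}$ with $j\ne i$. The difference $R^\circ(u,v)-R^\circ(u,\iota v)$ does not depend on the choice of $v$ within its cell. Summing over the cell and applying (3) to $f=e_j$ shows that it equals $\sigma\sigma'(M^{-1})_{ij}/(m_im_j)$. The second claim follows from (S2) and the symmetry of $M$. ∎

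Write $R_\Gamma$ for the resolvent (1) of $G(\Gamma)$.

**Lemma A.4.** *For every $\Gamma$ and every vertex $u$, there is a block-preserving permutation $\pi_u$ such that*
$$R_\Gamma(u,v)\equiv R_\emptyset(\pi_uu,\pi_uv)\qquad\text{for all }v.$$

*Proof.* **Step 1: reduction to $[n]$.** Let $\nu^\pm$ be the indicator vector of the interior neighbors of $t^\pm$ in $Y_\varepsilon$. Then $\nu^++\nu^-$ is $\iota$-even and independent of $\varepsilon$, while $\nu^+-\nu^-=\widehat w$ is $\iota$-odd. Put
$$E=R^\circ(\nu^++\nu^-),\qquad O_\varepsilon=R^\circ\widehat w.$$
These vectors are $\iota$-even and $\iota$-odd, respectively.

Extend $R^\circ$ to all vertex pairs of $G(\Gamma)$ by setting it to zero unless both vertices lie in the interior of the same gadget. Block inversion gives
$$R_\Gamma=R^\circ+Q_\Gamma,\qquad Q_\Gamma=F_\Gamma\Lambda_\Gamma^{-1}F_\Gamma^\top, \tag{4}$$
where $\Lambda_\Gamma$ is the Schur complement of $L+zI$ onto $[n]$. The row of $F_\Gamma$ at $x\in[n]$ is $e_x$. Its row at an interior vertex $v$ of a gadget $Y_\varepsilon$ with terminals $x<y$ is
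$$F_\Gamma(v)=\tfrac12E(v)(e_x+e_y)+\tfrac12O_\varepsilon(v)(e_x-e_y). \tag{5}$$
In particular, $F_\Gamma$ is regular.

**Step 2: the Schur complement.** Even and odd vectors are orthogonal. Eliminating the interior of one gadget therefore subtracts
$$\tfrac14\langle\nu^++\nu^-,E\rangle\,(e_x+e_y)(e_x+e_y)^\top+\tfrac14\langle\widehat w,O_\varepsilon\rangle\,(e_x-e_y)(e_x-e_y)^\top.$$
By (3),
$$\tfrac14\langle\widehat w,O_\varepsilon\rangle=\tfrac12w^\top M^{-1}w=\tfrac12\langle w^1,\psi^1\rangle+\tfrac12\langle w^2,\psi^2\rangle+\varepsilon\langle w^2,\psi^1\rangle.$$
Twisting leaves the number of interior neighbors of each terminal unchanged, and adds $\eta$ edges between the terminals. Hence, with $L_\Gamma$ the Laplacian of $\Gamma$,
$$\Lambda_\Gamma=\Lambda_\emptyset+\xi L_\Gamma,\qquad \xi=\eta+2\langle w^2,\psi^1\rangle\equiv0,$$
where the congruence is (S3).

Let $\Pi_0=\mathbf 1\mathbf 1^\top/n$ and $\Pi_1=I-\Pi_0$. By symmetry, $\Lambda_\emptyset=\theta_0\Pi_0+\theta_1\Pi_1$ for regular scalars $\theta_0,\theta_1$. Since $G(\emptyset)$ is connected, the kernel of $\Lambda_\emptyset(0)$ consists of the constant vectors. Thus $\theta_1(0)\ne0$. Using $L_\Gamma\mathbf 1=0$, we obtain
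$$\Lambda_\Gamma^{-1}=\theta_0^{-1}\Pi_0+(\theta_1I+\xi L_\Gamma)^{-1}\Pi_1\equiv\theta_0^{-1}\Pi_0+\theta_1^{-1}\Pi_1. \tag{6}$$

The factor $\theta_0^{-1}$ has a pole, but it multiplies only the row sums of $F_\Gamma$. Consequently, an entry of $Q_\Gamma$ changes by $O(z^K)$ if a row of $F_\Gamma$ is replaced by a congruent row with *exactly* the same sum.

**Step 3: comparison of $Q_\Gamma$ and $Q_\emptyset$.** By (3) and (S1),
$$O_-\equiv O_+\ \text{ on }V_1,\qquad O_-\equiv-O_+=O_+\circ\iota\ \text{ on }V_2,\qquad O_\pm\equiv0\ \text{ on }V_0.$$
Let $\pi$ act as $\iota$ on the set $V_2$ of every twisted gadget, and fix all other vertices. By (5), the rows $F_\Gamma(v)$ and $F_\emptyset(\pi v)$ are congruent and have equal sums. The same holds for $F_\emptyset(v)$ and $F_\emptyset(\iota v)$ when $v\in V_0$. Therefore (6) gives
$$Q_\Gamma(u,v)\equiv Q_\emptyset(\pi u,\pi v)\qquad\text{for all }u,v, \tag{7}$$
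$$Q_\emptyset(u,\iota v)\equiv Q_\emptyset(u,v)\qquad\text{for all }u\text{ and all }v\in V_0. \tag{8}$$
Also, $Q_\emptyset(\iota u,\iota v)=Q_\emptyset(u,v)$ for $u,v$ in the same gadget, because $\iota$ extends to a block-preserving automorphism of $G(\emptyset)$.

**Step 4: choice of $\pi_u$.** If $u$ is not in the interior of a twisted gadget, take $\pi_u=\pi$. Then $R^\circ(u,v)=R^\circ(\pi u,\pi v)$, and the claim follows from (4) and (7).

Otherwise, let $\pi_u$ agree with $\pi$ outside the interior of the gadget containing $u$. On that interior, define it as follows.

- **If $u\in V_1$, use $\pi$.** The terms $Q$ match by (7), and the terms $R^\circ$ match by Lemma A.3.
- **If $u\in V_0$, use the identity.** The terms $R^\circ$ are equal. The terms $Q$ match by (7) for $v\notin V_2$. For $v\in V_2$, equations (7) and (8) give
$$Q_\Gamma(u,v)\equiv Q_\emptyset(u,\iota v)=Q_\emptyset(\iota u,v)\equiv Q_\emptyset(u,v).$$
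- **If $u\in V_2$, use $\iota$ on $V_0\cup V_2$ and the identity on $V_1$.** This differs from $\pi$ only on $V_0$, so the terms $Q$ match by (7) and (8). We have $R^\circ(u,v)=R^\circ(\iota u,\iota v)$. For $v\in V_1$, this is congruent to $R^\circ(\iota u,v)$ by Lemma A.3.

In all three cases $\pi_uu=\pi u$. For $v$ outside this interior, the terms $R^\circ$ vanish and (7) applies. ∎

**Corollary A.5.** *For a split template, $\mathrm{HD}_K$-WL distinguishes no two of the graphs $G(\Gamma)$ with the same $n$. Its colors are constant on blocks.*

*Proof.* By (1) and Lemma A.4, for $k\le K$ the $(u,v)$ entry of $(L^\dagger)^k$ in $G(\Gamma)$ equals its $(\pi_uu,\pi_uv)$ entry in $G(\emptyset)$. In particular, the diagonal entries depend only on the block. Hence $d=(\rho_1,\dots,\rho_K)$ satisfies
$$d_{G(\Gamma)}(u,v)=d_{G(\emptyset)}(\pi_uu,\pi_uv). \tag{9}$$
By transitivity on the blocks of $G(\emptyset)$, the multiset
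$$\{\!\{(\text{block of }v,\ d_{G(\Gamma)}(u,v)):v\in V\}\!\}$$
depends only on the block of $u$, and not on $\Gamma$. By induction on the round, the same holds for the color of $u$. The sizes of the blocks do not depend on $\Gamma$ either. ∎

The argument after (9) applies to any pair invariant $d$ that satisfies (9).

### A.3. Proof of Theorem 4.1

It suffices to construct a split template with defect $1$. Parts 2 and 3 then follow from Corollary A.5. Part 1 follows from the definition of $G(\Gamma)$, with $C_K$ the size of a gadget's interior and $D_K$ the number of interior neighbors of a terminal.

**Parameters.** The Taylor coefficients of the functions $1/(r+1+z)$, for $1\le r\le K$, form a scaled Vandermonde matrix. Hence there are rationals $p_r,q_r$ with
$$1\equiv\sum_{r=1}^K\frac{p_r}{r+1+z},\qquad z\equiv\sum_{r=1}^K\frac{q_r}{r+1+z}.$$
Choose an integer $s\ge 1$ with $2s-1>\sum_r|p_r|$, and a rational $\mu>4sK$. Let $\Delta$ be a large integer, to be fixed below, and put $c_r=p_r\Delta+q_r$. Then
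$$\Delta+z\equiv\sum_{r=1}^K\frac{c_r}{r+1+z}. \tag{10}$$
Let $u_1=(\mathbf 1_s,\mathbf 1_s)$ and $u_2=(\mathbf 1_s,-\mathbf 1_s)$ in $\mathbb R^{2s}$. Since $h^3=2h$,
$$W:=h\otimes\mathbf 1_s\mathbf 1_s^\top=\tfrac12\sum_{\alpha,\beta}h_{\alpha\beta}\,u_\alpha u_\beta^\top. \tag{11}$$

The template has three kinds of types. All entries of $S$ not specified below, or implied by symmetry, are zero.

**Ports.** There are two sets $X,X'$ of $2s$ types each, all of size $1$ and degree $\Delta$. The $X\times X'$ block of $S$ is $W$.

**Feeders.** For each $r$ with $c_r\ne0$, put $\omega_r=\operatorname{sign}(c_r)$. Each port has its own feeder type of index $r$, joined to it with sign $+1$. This type has degree $r+1$ and size $c_r/(2s\omega_r+1)>0$.

**Bridges.** An $(\alpha,\beta)$-*bridge of scale $r$ and sign $\tau$* is a pair of types $b,b'$, called its left and right ends. Both have size $\mu/r$. Their degrees are $2\mu/r$ and $3\mu/(2r)$, respectively. We set
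$$S_{bb'}=\tau,\qquad S_{X,b}=u_\alpha,\qquad S_{X',b'}=u_\beta.$$
For each $\alpha,\beta\in\{1,2\}$ and $1\le r\le K$, include $\binom Kr$ such bridges of scale $r$ and sign $(-1)^rh_{\alpha\beta}$.

**Terminal vectors.** The vector $w^1$ equals $\omega_r$ on the feeders of $X$ of index $r$. It equals $-1$ on the first $s$ ports of $X'$ and on the left ends of the bridges with $\alpha=1$. It vanishes elsewhere.

Similarly, $w^2$ equals $\omega_r$ on the feeders of $X'$ of index $r$. It equals $-1$ on the first $s$ ports of $X$ and on the right ends of the bridges with $\beta=1$, and vanishes elsewhere. The two supports are disjoint.

**The template conditions.** The signed graph is connected, and $W$ contains a negative 4-cycle. Inequality (2) holds at feeders because $r+1>1$. It holds at bridge ends because $\mu/(2r)>2s$. At a port, its right-hand side is at most
$$\frac{\Delta\sum_r|p_r|+\sum_r|q_r|}{2s-1}+2s+4\sum_{r=1}^K\binom Kr\frac\mu r .$$
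By the choice of $s$, this is less than $\Delta$ for all large $\Delta$. Fix such a $\Delta$.

Let $\mathcal I_1$ consist of $X$ and its feeders, and let $\mathcal I_2$ consist of $X'$ and its feeders.

**Condition (S1).** Define $\psi$ to be $1/(2s)$ on $X$, to be $c_r/(2s(r+1+z))$ on the feeders of $X$ of index $r$, and to vanish elsewhere. The entries of $M\psi$ are as follows.

- At a feeder of $X$ of index $r$, the entry is $(2s\omega_r+1)/(2s)-1/(2s)=\omega_r$.
- At a port of $X$, it is $\frac1{2s}\big(\Delta+z-\sum_r\frac{c_r}{r+1+z}\big)\equiv0$, by (10).
- At a port of $X'$, it is $-1/(2s)$ times a column sum of $W$. This is $-1$ for the first $s$ ports and $0$ for the others.
- At the left end of an $(\alpha,\beta)$-bridge, it is $-\langle u_\alpha,\mathbf 1\rangle/(2s)$. This is $-1$ for $\alpha=1$ and $0$ for $\alpha=2$.
- All other entries vanish.

Thus $M\psi\equiv w^1$. Since $M^{-1}$ is regular, $\psi^1\equiv\psi$. The calculation does not involve the degrees of the bridge ends, so it also applies to $w^2$ with the two sides exchanged.

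**Condition (S2).** The matrix $M$ is block diagonal on the bridges. For a bridge of scale $r$ and sign $\tau$, the inverse of its $2\times2$ block has off-diagonal entry $\tau g(rz)$, where
$$g(z)=\frac1{(2+z/\mu)(3/2+z/\mu)-1},\qquad g(0)=\frac12.$$
Eliminate all bridge types from $M$. In the Schur complement, the $\mathcal I_1\times \mathcal I_2$ block vanishes outside $X\times X'$. On $X\times X'$ it equals
$$-W-\sum_{\alpha,\beta}h_{\alpha\beta}\,u_\alpha u_\beta^\top\sum_{r=1}^K(-1)^r\binom Kr g(rz). \tag{12}$$
Every polynomial $f$ of degree less than $K$ satisfies
$$\sum_{r=0}^K(-1)^r\binom Kr f(r)=0. \tag{13}$$
Applying this to each Taylor coefficient of $g(rz)$ shows that the inner sum in (12) is congruent to $-g(0)=-1/2$. By (11), the expression (12) is then congruent to zero.

The inverse of the Schur complement is the principal submatrix of $M^{-1}$ on $\mathcal I_1\cup \mathcal I_2$, which is regular. It is therefore also block diagonal modulo $z^K$.

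**Condition (S3).** The supports of $w^2$ and $\psi$ meet exactly in the first $s$ ports of $X$. Hence $\langle w^2,\psi^1\rangle\equiv-s/(2s)=-1/2$.

**The case $K=1$.** Here $p_1=2$ and $q_1=0$. The lower bounds on $s$, $\mu$ and $\Delta$ were used only to obtain (2), and (2) holds directly for $s=1$, $\mu=6$ and $\Delta=81$. Indeed, the feeders then have size $54$, and the inequalities read
$$81>54+2+24,\qquad 2>1,\qquad 12>8,\qquad 9>8.$$
With the four padding vertices of Section 6, we obtain the gadgets described there. Their interior has $8+432+96+4=540$ vertices, and each terminal has $216+2+24=242$ interior neighbors. ∎

### A.4. Proof of Proposition 4.3

In each graph, let $U$ be the span of the indicator vectors $\mathbf 1_c$ of the stable color classes. By stability, the resistance matrix $\rho_1$ maps $U$ into itself, and its matrix in this basis is the same for $G$ and $H$. The same holds for $\Pi=I-\mathbf 1\mathbf 1^\top/|V|$, since corresponding classes have equal sizes. It therefore holds for $L^\dagger=-\frac12\Pi\rho_1\Pi$.

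Choose a polynomial $f$ with $f(0)=0$ and $f(1/\lambda)=\lambda$ for every nonzero Laplacian eigenvalue $\lambda$ of $G$ or $H$. Then $L=f(L^\dagger)$ in both graphs. Thus $L$ also preserves $U$ and acts on it by the same matrix in both graphs.

If $u$ has color $c\ne c'$, then $-(L\mathbf 1_{c'})(u)$ is its number of neighbors of color $c'$. This proves the first claim. If no edge lies inside a color class, the numbers of neighbors agree for $c=c'$ too. By induction, the 1-WL color is then the same function of the stable $\mathrm{HD}_K$-WL color in both graphs. ∎

### A.5. Proof of Theorem 5.1

**A template with defect zero.** Keep the ports and feeders of Appendix A.3, but set the $X\times X'$ block of $S$ to zero. Take $\mu>4s(K+1)$ and use only $(1,1)$-bridges. For $0\le r\le K$, include $\binom Kr$ of them with scale $r+1$ and sign $(-1)^r$.

Let $w^1$ equal $\omega_r$ on the feeders of $X$ and $-1$ on all left ends. Let $w^2$ equal $\omega_r$ on the feeders of $X'$ and $-1$ on all right ends. Both vanish elsewhere.

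Two bridges of opposite signs give a negative cycle, and (2) again holds for large $\Delta$. Condition (S1) holds with the same vector $\psi$. In place of (12) we obtain
$$-u_1u_1^\top\sum_{r=0}^K(-1)^r\binom Kr g((r+1)z),$$
which is congruent to zero by (13). This gives (S2). The supports of $w^2$ and $\psi$ are now disjoint, so (S3) holds with $\eta=0$.

Scale the template to integers and take $n=2$. The two graphs $G(\Gamma)$ are then $Y_+$ and $Y_-$.

**Adjacency can be matched too.** We modify the permutations from Lemma A.4 in two cases:

- If $u$ is a terminal, let $\pi_u$ also act as $\iota$ on the cells of the right ends.
- If $u$ lies in a cell of a right end, let $\pi_u$ also exchange the terminals.

The right ends lie in $V_0$. By (8) and the $\iota$-invariance of $Q_\emptyset$, the conclusion of Lemma A.4 still holds.

We check that $u,v$ are adjacent in $Y_-$ exactly when $\pi_uu,\pi_uv$ are adjacent in $Y_+$. The two graphs differ only in the edges between the terminals and the types in the support of $w^2$. Neither graph has an edge between $V_1$ and $V_2$.

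- If $u$ is a terminal, $\pi_u$ exchanges the cells of every type in the support of $w^2$, and of no type in the support of $w^1$.
- If $u\in V_1$, its neighborhood is the same in both graphs, and $\pi_u$ fixes it.
- If $u\in V_0$, then $\pi_u$ fixes the interior. It exchanges the terminals exactly when the terminal adjacent to $u$ changes.
- If $u\in V_2$, then $\pi_u$ acts as $\iota$ on $u$ and its interior neighbors, and fixes the terminals. Since $w^1$ vanishes on $\mathcal I_2$, the terminal neighbors of $u$ in $Y_-$ are those of $\iota u$ in $Y_+$.

Thus (9) holds for $d=(\mathsf{atp},\rho_1,\dots,\rho_K)$. For every admissible padding, GD-WL with this $d$ does not distinguish $Y_+$ from $Y_-$.

For a bridge $b$, write $\tau_b$ for its sign and $m_b$ for the size of its ends. The neighbors of a terminal in the two ends of $b$ are joined to each other in $Y_\varepsilon$ exactly when $\tau_b=\varepsilon$. For $j=1,2$, the sum $\sum_b\tau_bm_b^j$ is a positive multiple of
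$$\sum_{r=0}^K\frac{(-1)^r\binom Kr}{(r+1)^j}=\int_0^1(1-t)^K(-\ln t)^{j-1}\,dt>0. \tag{14}$$

**Part (a).** Choose the padding to be an independent set in which each vertex is joined either to the cells of one type or only to the two terminals. Use enough vertices of the second kind that the terminals have strictly larger degree than all other vertices.

The vertices at distance two from $t^+$ are $t^-$, some padding vertices, some port vertices and some bridge vertices. The padding vertices and the vertices of $X$ among them do not depend on $\varepsilon$. Changing $\varepsilon$ applies $\iota$ to the vertices of $X'$ among them, which preserves their number. A bridge $b$ contributes $2m_b$ vertices if $\tau_b\ne\varepsilon$, and none otherwise.

By (14) with $j=1$, the total differs between $Y_+$ and $Y_-$. The first round of SPD-WL records both the degree of a vertex and the number of vertices at distance two from it. It therefore distinguishes the graphs.

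**Part (b).** Double all sizes and degrees, so that (2) holds with slack at least two. We can then choose the padding so that one padding vertex is adjacent to every other vertex. Both graphs have diameter two, so SPD is a function of $\mathsf{atp}$. Hence GD-WL with $(\mathrm{SPD},\rho_1,\dots,\rho_K)$ does not distinguish them.

The number of triangles that avoid the terminals or contain a padding vertex is independent of $\varepsilon$. Every other triangle consists of a terminal and one vertex from each end of a bridge. There are $2\sum_{b:\tau_b=\varepsilon}m_b^2$ such triangles. By (14) with $j=2$, this number is different for the two signs $\varepsilon$. ∎
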